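# The complexity of attainability in fractional quadratic problems

Claude

*Autonomous unpublished manuscript*

## Abstract

An inconsistent linear system need not have a nearest consistent system in the Frobenius norm. We prove that deciding whether it has one is complete for $\Delta_2^p=\mathrm P^{\mathrm{NP}}$. This holds for systems $A\mathbf x=\mathbf a$, $\mathbf x\ge\mathbf o$ and for systems $A\mathbf x\le\mathbf a$, even if all coefficients lie in $\{0,\pm1\}$, repeated rows being allowed. If a system of the first kind stays inconsistent and keeps its answer under relative perturbations of size $\delta$, then $O(\log(2/\delta))$ NP queries suffice. For polynomially bounded $1/\delta$, this promise problem is $\Theta_2^p$-complete. We also prove $\Delta_2^p$-completeness of attainability for ratios of quadratic functions over polyhedra, and for the copositive dual that Amaral, Bomze and Júdice associate with such a ratio over a polytope.

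## 1 Introduction

A quadratic function that is bounded below on a polyhedron attains its infimum [11]. A ratio of two quadratic functions need not do so. This failure affects a main application of the Constrained Fractional Quadratic Problem (CFQP), the repair of an inconsistent linear system by a smallest change of its coefficients [2, 3]. The corrections may keep improving while the solutions of the corrected systems escape to infinity.

For equations in free variables, the repair problem is the total least squares problem. There, existence of a solution can be read off a singular value decomposition [13, 14]. For equations in nonnegative variables, Amaral, Bomze and Júdice [3, Section 4.3] give two sufficient conditions. One is a simple sign test, and the other uses a global solution of an auxiliary fractional problem. We ask how difficult an exact test must be.

A second existence question arises in the same paper. The CFQP over a polytope has a copositive dual with zero duality gap, and attainability of this dual is left open in [3, Section 3.2]. Examples of unattained copositive programs can be found in [6, 8].

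The closest complexity results known to us are those of Ahmadi and Zhang [1]. They prove that testing attainment is strongly NP-hard for quartic objectives under linear constraints, and for linear objectives under quadratic constraints. For copositivity and standard quadratic problems, the known completeness results concern comparison of the optimal value with a *given* threshold [17, 22]; see [7] for a recent refinement. Attainability concerns the behaviour of the problem at its *unknown* optimal value, and this places it in a higher class.

In discrete optimization, questions about optimal solutions are often $\Delta_2^p$-complete when the weights are written in binary [19, 15]. With small weights they typically drop to $\Theta_2^p$, since the optimal value can then be found with logarithmically many NP queries [15, 23]. For the correction problem we show that small coefficients do not cause this drop, whereas good conditioning does. To our knowledge, the exact complexity of these attainability problems has not been determined before.

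### 1.1 Contributions of the paper

The main result is Theorem 3. Existence of an optimal correction is $\Delta_2^p$-complete for systems with coefficients in $\{0,\pm1\}$. Unless $\mathrm{NP}=\mathrm{coNP}$, neither existence nor nonexistence can therefore be characterized by certificates checkable in polynomial time. The upper bound holds for every rational CFQP with a positive denominator on a polyhedron (Theorem 2). For sign-constrained equations that are stable under inverse-polynomial perturbations, the problem is $\Theta_2^p$-complete (Theorem 5).

The dual of [3] is attained exactly when the equality constraints admit zero multipliers at every global minimizer (Theorem 1). The matrix fact behind this criterion is due to Dickinson and Hildebrand [10]. We use it to prove that dual attainability is $\Delta_2^p$-complete, even for a quadratic objective over the standard simplex (Theorem 4).

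### 1.2 Outline of the paper

Section 2 formulates the problems. Section 3 contains the dual criterion and the upper bounds. Section 4 constructs a fractional problem with small coefficients from which the main hardness results follow. Section 5 treats stable systems, and Section 6 concludes.

### 1.3 Notation, copositivity and complexity classes

We write $\mathbf o$, $\mathbf e$ and $\mathbf e_i$ for the zero, all-ones and coordinate vectors, and $\mathbf v_+$ for the positive part of $\mathbf v$. Inequalities between vectors or matrices are entrywise. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$.

A symmetric matrix $D$ is *$\Gamma$-copositive* if $\mathbf z^\top D\mathbf z\ge0$ on the cone $\Gamma$, and *copositive* if this holds on the nonnegative orthant. A vector of the cone with $\mathbf z^\top D\mathbf z=0$ is a *zero* of $D$. If $\mathbf z$ is a zero of a copositive $D$, the optimality conditions show that $D\mathbf z\ge\mathbf o$ and that the principal submatrix on the support of $\mathbf z$ is positive-semidefinite (psd).

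We use the following classical result, in which the adjugate of a $1\times1$ matrix is $1$.

**Lemma 1** (Cottle, Habetler and Lemke [9]). *If a symmetric matrix $D$ is not copositive but all its proper principal submatrices are, then $\det D<0$ and $\operatorname{adj}D\ge O$.*

Conversely, these two sign conditions exclude copositivity, because $\mathbf y=-D^{-1}\mathbf e\ge\mathbf o$ then satisfies $\mathbf y^\top D\mathbf y<0$.

The class $\Delta_2^p$ consists of the problems decidable in polynomial time with an NP oracle. Its subclass $\Theta_2^p$ allows only logarithmically many queries. Both contain NP and coNP and are closed under complement. Completeness refers to polynomial-time many-one reductions. We use two complete problems.

* **LEX.** Given a satisfiable formula in conjunctive normal form with variables $\xi_1,\dots,\xi_\nu$, and an index $k$, decide whether its lexicographically largest satisfying assignment $\xi^*$ has $\xi^*_k=1$. This is $\Delta_2^p$-complete [15].
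* **COMPARE.** Given two graphs, decide whether their stability numbers satisfy $\alpha(G_1)\ge\alpha(G_2)$. This is $\Theta_2^p$-complete [21, 23].

The usual statement of LEX concerns the last variable of an arbitrary formula. To obtain our version, admit the all-false assignment as a solution and convert to conjunctive normal form, placing the auxiliary variables last. By appending unused variables we may assume $\nu\ge9$.

## 2 The attainability problems

### 2.1 Problem formulation and model assumptions

For $\mathbf x\in\mathbb R^n$ let $\bar{\mathbf x}=[1,\mathbf x^\top]^\top$, the additional coordinate having index $0$. The CFQP is

$$\psi=\inf\Big\{f(\mathbf x)=\frac{\bar{\mathbf x}^\top\overline C\,\bar{\mathbf x}}{p(\mathbf x)}:\mathbf x\in\mathcal T\Big\},\qquad p(\mathbf x)=\bar{\mathbf x}^\top\overline B\,\bar{\mathbf x},\tag{1}$$

where $\overline B,\overline C$ are symmetric and $\mathcal T=\{\mathbf x\in\mathbb R^n_+:A\mathbf x=\mathbf a\}$. We assume that $\mathcal T\ne\emptyset$ and that $p>0$ on $\mathcal T$. For rational data this can be checked by linear programming and one NP query [22]. The set $\mathcal T$ may be unbounded.

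Put

$$\overline A=[-\mathbf a,A]^\top[-\mathbf a,A],\qquad \Gamma=\{\mathbf z\in\mathbb R^{n+1}_+:\overline A\mathbf z=\mathbf o\},\qquad M(\lambda)=\overline C-\lambda\overline B .$$

The cone $\Gamma$ is the closure of $\{t\bar{\mathbf x}:t>0,\ \mathbf x\in\mathcal T\}$. Hence

$$M(\lambda)\text{ is }\Gamma\text{-copositive}\iff\lambda\le\psi.\tag{2}$$

The infimum (1) is attained if and only if $\psi$ is finite and $M(\psi)$ has a zero $\mathbf z\in\Gamma$ with $z_0>0$.

If $\mathcal T$ is bounded, then by [3, Theorem 2]

$$\psi=\sup_{\lambda,\mu}\{\lambda: M(\lambda)-\mu\overline A\text{ is copositive}\}.\tag{3}$$

*Dual attainability* means that this supremum is a maximum.

### 2.2 Inconsistent systems

Let $\mathbf X$ be a nonempty polyhedron, and let $\lhd$ stand for $=$ in some rows and $\le$ in the others. An *optimal correction* of the system $A\mathbf x\lhd\mathbf a$, $\mathbf x\in\mathbf X$ is a minimizer of

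$$\phi=\inf\big\{\|[H,\mathbf h]\|_F^2:(A+H)\mathbf x\lhd\mathbf a+\mathbf h\text{ for some }\mathbf x\in\mathbf X\big\}.$$

For given $\mathbf x$ and $\mathbf v=\mathbf h-H\mathbf x$, the least value of $\|[H,\mathbf h]\|_F^2$ is $\|\mathbf v\|^2/(1+\|\mathbf x\|^2)$. Therefore, as in [2, 3],

$$\phi=\inf\Big\{\frac{\|\mathbf v\|^2}{1+\|\mathbf x\|^2}:A\mathbf x-\mathbf v\lhd\mathbf a,\ \mathbf x\in\mathbf X\Big\},\tag{4}$$

and either both infima are attained or neither is. After introducing slacks and splitting free variables, (4) has the form (1).

Write $Z=[-\mathbf a,A]$. We need two special cases:

$$A\mathbf x=\mathbf a,\ \mathbf X=\mathbb R^n_+:\qquad\phi=\inf\{\|Z\mathbf z\|^2:\|\mathbf z\|=1,\ \mathbf z\ge\mathbf o,\ z_0>0\},\tag{5}$$

$$A\mathbf x\le\mathbf a,\ \mathbf X=\mathbb R^n:\qquad\phi=\inf\{\|(Z\mathbf z)_+\|^2:\|\mathbf z\|=1,\ z_0>0\}.\tag{6}$$

In both, relaxing $z_0>0$ to $z_0\ge0$ gives a compact problem with the same value. An optimal correction exists if and only if some minimizer of the compact problem has $z_0>0$.

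## 3 Copositivity and attainability

### 3.1 A criterion for the copositive dual

The next lemma is a special case of the description of feasible directions of the copositive cone in [10]. Its psd analogue appears in [4]. We include a short proof.

**Lemma 2.** *Let $M$ be $\Gamma$-copositive. Then $M+\rho\overline A$ is copositive for some $\rho$ if and only if $M\mathbf z\ge\mathbf o$ for every zero $\mathbf z\in\Gamma$ of $M$.*

*Proof.* If $M+\rho\overline A$ is copositive, each such $\mathbf z$ is a zero of it. Hence $M\mathbf z=(M+\rho\overline A)\mathbf z\ge\mathbf o$.

Conversely, suppose that the condition holds but $M+\rho\overline A$ is never copositive. Choose a minimal index set $J$ whose principal submatrix $D(\rho)$ is never copositive. As $\overline A$ is psd, increasing $\rho$ preserves copositivity of any principal submatrix. So for large $\rho$, all proper principal submatrices of $D(\rho)$ are copositive, and $D(\rho)^{-1}\le O$ by Lemma 1.

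Take unit vectors $\mathbf z_\rho\ge\mathbf o$ supported in $J$ with $\mathbf z_\rho^\top(M+\rho\overline A)\mathbf z_\rho<0$. An accumulation point $\mathbf z$ as $\rho\to\infty$ satisfies $\overline A\mathbf z=\mathbf o$ and $\mathbf z^\top M\mathbf z\le0$. It is thus a zero of $M$ in $\Gamma$. Then $D(\rho)\mathbf z_J=(M\mathbf z)_J\ge\mathbf o$, which gives $\mathbf z_J\le\mathbf o$, a contradiction. □

**Theorem 1.** *Let $\mathcal T$ be bounded. The supremum (3) is attained if and only if every global minimizer $\mathbf x$ of (1) satisfies*

$$\nabla f(\mathbf x)\ge\mathbf o,\qquad\mathbf x^\top\nabla f(\mathbf x)=0.\tag{7}$$

*Proof.* The nonzero zeros of $M(\psi)$ in $\Gamma$ are the positive multiples of the vectors $\bar{\mathbf x}$ with $\mathbf x$ optimal. The last $n$ entries of $M(\psi)\bar{\mathbf x}$ form the vector $\frac12p(\mathbf x)\nabla f(\mathbf x)$. Since $\bar{\mathbf x}^\top M(\psi)\bar{\mathbf x}=0$, the remaining entry is $-\frac12p(\mathbf x)\,\mathbf x^\top\nabla f(\mathbf x)$. Now apply Lemma 2. □

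**Example.** For $\min\{x:x=1,\ x\ge0\}$, condition (7) fails. So the question left open in [3] has a negative answer in general.

### 3.2 Upper bounds by bisection

Bisection with a copositivity test goes back to Preisig [20]. We show that polynomially many steps determine $\psi$ well enough to answer exact questions about the zeros of $M(\psi)$.

**Lemma 3.** *Given a rational instance of (1) and a list of rational vectors $\mathbf c_i,\mathbf b_i$, the following question is in $\Delta_2^p$: is $\psi$ finite, and does $M(\psi)$ have a zero $\mathbf z\in\Gamma$ with $(\mathbf c_i-\psi\mathbf b_i)^\top\mathbf z>0$ for some $i$?*

*Proof.* Multiplying by a common denominator, we may assume integer data. By Cramer's rule, $\Gamma$ is generated by integer vectors with entries at most $2^{s_0}$, where $s_0$ is polynomial in the input size. Call a matrix $V$ a *frame* if it has at most $n+1$ columns, each an integer vector of $\Gamma$ obeying this bound. Frames can be recognized in polynomial time. By Carathéodory's theorem, every point of $\Gamma$ equals $V\mathbf u$ for some frame $V$ and some $\mathbf u\ge\mathbf o$. Put

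$$D_V(\lambda)=V^\top M(\lambda)V,\qquad\mathbf u_V(\lambda)=\operatorname{adj}D_V(\lambda)\,\mathbf e .$$

Consider $\det D_V$, the entries of $\operatorname{adj}D_V$ and $\mathbf u_V$, and the functions $(\mathbf c_i-\lambda\mathbf b_i)^\top V\mathbf u_V(\lambda)$. These are integer polynomials in $\lambda$, computable from $V$ in polynomial time. Their degrees are at most $n+1$, and their coefficients are at most $2^{s_1}$ in absolute value, for a polynomial bound $s_1$.

Let $\mathcal R$ be the finite set of real roots of all nonzero integer polynomials obeying these two bounds. Apply the standard root and separation bounds [5, Chapter 10] to products of two such polynomials. This gives a polynomially bounded $s$ such that $\mathcal R\subset(-2^s,2^s)$ and distinct elements of $\mathcal R$ are more than $2^{-s}$ apart.

By (2) and Lemma 1,

$$\lambda>\psi\iff\text{some frame }V\text{ has }\det D_V(\lambda)<0\text{ and }\operatorname{adj}D_V(\lambda)\ge O.\tag{8}$$

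The truth value of the right side is constant on each component of $\mathbb R\setminus\mathcal R$. Hence $\psi\in\mathcal R\cup\{-\infty\}$. For rational $\lambda$, (8) is an NP query. The query at $\lambda=-2^s$ detects $\psi=-\infty$. Otherwise, $O(s)$ bisection steps produce a rational interval $\mathcal J$ with $\mathcal J\cap\mathcal R=\{\psi\}$.

The last query asks for a frame $V$, an index $i$, and a nonzero integer polynomial within the above bounds that has a root $\theta\in\mathcal J$ satisfying

$$\det D_V(\theta)=0,\qquad\mathbf u_V(\theta)\ge\mathbf o,\qquad(\mathbf c_i-\theta\mathbf b_i)^\top V\mathbf u_V(\theta)>0.\tag{9}$$

Signs of integer polynomials at the real roots of an integer polynomial can be computed in polynomial time [5, Chapter 10]. So this is an NP query, and necessarily $\theta=\psi$. If (9) holds, then $D_V(\psi)\mathbf u_V(\psi)=\mathbf o$, and $V\mathbf u_V(\psi)$ is a zero of the required kind.

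Conversely, among all representations $V\mathbf u$, $\mathbf u\ge\mathbf o$, of zeros of the required kind, choose one with fewest columns. Then all entries of $\mathbf u$ are positive, so $D=D_V(\psi)$ is psd and $D\mathbf u=\mathbf o$.

Suppose that $\dim\ker D\ge2$, and take $\mathbf v\in\ker D\setminus\{\mathbf o\}$ with $\mathbf e^\top\mathbf v=0$. The line through $\mathbf u$ in direction $\mathbf v$ meets the orthant in a segment whose endpoints have smaller support. Both endpoints give zeros, and by linearity one of them is of the required kind. This contradicts minimality.

Thus $\operatorname{adj}D$ is a positive multiple of $\mathbf u\mathbf u^\top$, and (9) holds. □

**Theorem 2.** *For rational data, the following problems are in $\Delta_2^p$: attainability in (1), existence of an optimal correction, and, for bounded $\mathcal T$, attainability in (3).*

*Proof.* For (1), apply Lemma 3 with the single pair $(\mathbf e_0,\mathbf o)$. By (4) this covers corrections. For (3), take $\mathbf c_i=-\overline C\mathbf e_i$ and $\mathbf b_i=-\overline B\mathbf e_i$ for $i=0,\dots,n$. By Lemma 2, the dual is attained exactly when the answer in Lemma 3 is negative. □

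## 4 A fractional problem with small coefficients

### 4.1 Construction

We combine two known ideas. Stable sets are enforced by quadratic penalties, as in the Motzkin–Straus theorem and its weighted form [16, 12]. Weights come from pendant paths, whose effect on an eigenvalue decays geometrically with distance. The same effect underlies the ordering of starlike trees by spectral radius [18].

Given an instance of LEX, form a graph $G=(\mathcal V,\mathcal E)$ as follows.

* Each variable $\xi_i$ gives two adjacent vertices $v_i,\bar v_i$, representing its positive and negative literal.
* Each clause gives a clique with one vertex for each of its literals. Such a vertex is also joined to the vertex $v_i$ or $\bar v_i$ of the opposite literal.

The variable pairs and the clause cliques partition $\mathcal V$ into $\alpha\ge9$ *blocks*. Call a stable set *full* if it meets every block. A full stable set encodes a satisfying assignment, with $\xi_i=1$ exactly when it contains $v_i$. Every satisfying assignment arises in this way.

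Put $\ell(v_i)=i+1$, $\ell(\bar v_i)=i$, and $\ell(v)=1$ for clause vertices. Build a tree $T$ by joining a new vertex $\star$ to every $v\in\mathcal V$ and extending $v$, with new vertices, to a path on $\ell(v)$ vertices. Let $A_T$ and $A_G$ be the adjacency matrices of $T$ and $G$, both indexed by the vertices of $T$. Define

$$Q=\kappa A_G-A_T,\qquad\kappa=|\mathcal V|+1.\tag{10}$$

The order and the entries of $Q$ are polynomially bounded.

**Lemma 4.** *Let $3\le\rho<\kappa$. The function $q_\rho(\mathbf z)=\mathbf z^\top(Q+\rho I)\mathbf z$ attains its minimum on $\{\mathbf z\ge\mathbf o:z_\star=1\}$. For every minimizer, $\{v\in\mathcal V:z_v>0\}$ is a full stable set encoding $\xi^*$, and all coordinates other than $z_\star$ are at most $1/2$.*

*Proof.* Define $g_0=0$ and $g_{j+1}=1/(\rho-g_j)$, and put $d_j=g_{j+1}-g_j$. By induction $0\le g_j\le1/2$. Also $d_0=g_1>0$ and $d_j=g_{j+1}g_jd_{j-1}$ for $j\ge1$. Hence $0<d_j\le d_{j-1}/4$, and

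$$d_i>\sum_{j>i}d_j\qquad(i\ge0).\tag{11}$$

For the coordinates $y_1,\dots,y_\ell$ along one path, completing squares gives

$$\rho\sum_{j=1}^{\ell}y_j^2-2\sum_{j=2}^{\ell}y_{j-1}y_j=\frac{y_1^2}{g_\ell}+\sum_{j=2}^{\ell}\frac{(y_j-g_{\ell-j+1}y_{j-1})^2}{g_{\ell-j+1}}.$$

For given $y_1\ge0$, the last sum vanishes at a unique point, and there $0\le y_j\le y_1$ for all $j$. It remains to minimize

$$\rho+\sum_{v\in\mathcal V}\Big(\frac{z_v^2}{g_{\ell(v)}}-2z_v\Big)+2\kappa\sum_{uv\in\mathcal E}z_uz_v$$

over the orthant, on which this function is coercive.

Since $1/g_{\ell(v)}\le\rho<\kappa$, the function is strictly concave in the direction $\mathbf e_u-\mathbf e_v$ for every edge $uv$. So the support of a minimizer is stable. Among vectors supported in a stable set $S$, the unique minimizer has $z_v=g_{\ell(v)}\le1/2$ for $v\in S$. Its value is $\rho-w(S)$, where $w(S)=\sum_{v\in S}g_{\ell(v)}$. Thus the optimal supports are the stable sets of maximum weight.

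Let $w_0=\sum_{i=1}^\nu g_i+(\alpha-\nu)g_1$. A full stable set encoding $\xi$ has weight $w_0+\sum_i\xi_id_i$. A stable set that misses a block has weight at most $w_0-d_0+\sum_{i\ge1}d_i<w_0$. By (11), the maximum is attained exactly by the full stable sets encoding $\xi^*$. □

**Lemma 5.** *Every minimizer of $\mathbf z^\top Q\mathbf z/\mathbf z^\top\mathbf z$ over the nonzero vectors $\mathbf z\ge\mathbf o$ satisfies $z_{v_k}>0$ if $\xi^*_k=1$, and $z_{v_k}=0$ if $\xi^*_k=0$.*

*Proof.* Let $-\rho$ be the minimum. The vector with $z_\star=\sqrt\alpha$, ones on a full stable set and zeros elsewhere shows that $\rho\ge\sqrt\alpha\ge3$. On the other hand, $\rho\le\|A_T\|_2\le|\mathcal V|<\kappa$.

Deleting $\star$ from $T$ leaves disjoint paths, so the quotient is at least $-2$ whenever $z_\star=0$. A minimizer can therefore be scaled to $z_\star=1$. It is a zero of the copositive matrix $Q+\rho I$, so it minimizes $q_\rho$, and Lemma 4 applies. □

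### 4.2 Application: existence of optimal corrections

**Lemma 6.** *Let $R$ be a symmetric integer matrix and $\tau=1+\max_i\sum_j|R_{ij}|$. In time polynomial in $\tau$ and the order of $R$, one can construct a $\{0,\pm1\}$-matrix $Z$ with $Z^\top Z=R+\tau I$. It has at most two nonzero entries per row and contains every $\mathbf e_i^\top$ as a row.*

*Proof.* For $i<j$ take $|R_{ij}|$ copies of $(\mathbf e_i+\operatorname{sign}(R_{ij})\mathbf e_j)^\top$. For each $i$ take $\tau+R_{ii}-\sum_{j\ne i}|R_{ij}|\ge1$ copies of $\mathbf e_i^\top$. □

**Theorem 3.** *Deciding whether an optimal correction exists is $\Delta_2^p$-complete for each of the following classes of inconsistent systems, repeated rows being allowed:*

*(a) $A\mathbf x=\mathbf a$, $\mathbf x\ge\mathbf o$, where $[A,\mathbf a]$ has entries in $\{0,\pm1\}$ and at most two nonzero entries per row;*

*(b) $A\mathbf x\le\mathbf a$ with $\mathbf x$ free, where $[A,\mathbf a]$ has entries in $\{0,\pm1\}$.*

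*Proof.* Membership is part of Theorem 2. For hardness take $Q$ from (10), and give the coordinate $v_k$ the index $0$.

(a) By Lemma 6, write $Q+\tau I=Z^\top Z$, and put $[-\mathbf a,A]=Z$. The system is inconsistent because $Z$ has full column rank. On unit vectors, $\|Z\mathbf z\|^2=\tau+\mathbf z^\top Q\mathbf z$. By (5) and Lemma 5, an optimal correction exists if and only if $\xi^*_k=1$.

(b) Apply Lemma 6 to $-Q$ to obtain $Y$ with $Y^\top Y=\tau_1I-Q$. Order its rows so that row $0$ is $\mathbf e_0^\top$. With $\mathbf u$ and $\mathbf z$ ranging over unit vectors,

$$\sigma:=\max_{\mathbf z\ge\mathbf o}\|Y\mathbf z\|=\max_{\mathbf u,\ \mathbf z\ge\mathbf o}\mathbf u^\top Y\mathbf z=\max_{\mathbf u}\|(Y^\top\mathbf u)_+\|>0.\tag{12}$$

The optimal vectors $\mathbf z$ are the unit minimizers in Lemma 5. By the equality case of the Cauchy–Schwarz inequality, the optimal vectors $\mathbf u$ are exactly the vectors $Y\mathbf z/\sigma$ with $\mathbf z$ optimal. They satisfy $u_0=z_0/\sigma$. So all of them have $u_0>0$ if $\xi_k^*=1$, and all have $u_0=0$ otherwise.

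Apply Lemma 6 again, now to $-YY^\top$, to obtain $W$ with $W^\top W=\tau_2I-YY^\top$. Put

$$[-\mathbf a,A]=Z=\begin{bmatrix}W\\-W\\-Y^\top\end{bmatrix}.$$

This $\{0,\pm1\}$-matrix has polynomial size. The system $A\mathbf x\le\mathbf a$ is inconsistent because $W$ has full column rank. For every unit vector $\mathbf u$,

$$\|(Z\mathbf u)_+\|^2=\|W\mathbf u\|^2+\|(-Y^\top\mathbf u)_+\|^2=\tau_2-\|(Y^\top\mathbf u)_+\|^2 .$$

The minimizers of the left side on the sphere are thus the optimal vectors $\mathbf u$ of (12). They all lie in the hemisphere $u_0\ge0$, so they are also the minimizers there. By (6), an optimal correction exists if and only if $\xi^*_k=1$. □

The sufficient condition in [3, Theorem 5] is just as hard to check.

**Corollary 4.1.** *For rational $A$ and $\mathbf a$, it is $\Delta_2^p$-complete to decide whether some minimizer of $\|A\mathbf x\|^2/\|\mathbf x\|^2$ over the standard simplex satisfies $\mathbf a^\top A\mathbf x>0$.*

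*Proof.* Membership follows from Lemma 3. For hardness, let $A$ be the whole matrix $Z$ of part (a), and let $\mathbf a$ be the coordinate vector that selects a row $\mathbf e_{v_k}^\top$. Then $\mathbf a^\top A\mathbf x=x_{v_k}$, and Lemma 5 applies. □

### 4.3 Application: dual attainability

**Theorem 4.** *For rational data and bounded $\mathcal T$, attainability in (3) is $\Delta_2^p$-complete. This holds even if $p\equiv1$, $\mathcal T$ is the standard simplex, and $\overline C$ has polynomially bounded integer entries.*

*Proof.* Membership is part of Theorem 2. In Lemma 4 take $\rho=3$, and regard $q_3$ as a function of the vector $\mathbf y\in\mathbb R^N$ of coordinates other than $z_\star=1$. Consider

$$f(\mathbf y,s)=q_3(\mathbf y)+2y_{\bar v_k}(N-\mathbf e^\top\mathbf y-s)\quad\text{on}\quad\mathcal T=\{(\mathbf y,s)\ge\mathbf o:\mathbf e^\top\mathbf y+s=N\}.$$

On $\mathcal T$ we have $f=q_3$. All minimizers of $q_3$ on the orthant satisfy $\mathbf e^\top\mathbf y\le N/2$, so they give precisely the minimizers of $f$ on $\mathcal T$. At such a point

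$$\nabla f=\begin{bmatrix}\nabla q_3(\mathbf y)\\0\end{bmatrix}-2y_{\bar v_k}\mathbf e,\qquad\nabla q_3(\mathbf y)\ge\mathbf o,\qquad\mathbf y^\top\nabla q_3(\mathbf y)=0.$$

If $\xi_k^*=1$, then $y_{\bar v_k}=0$ and (7) holds at every minimizer. If $\xi_k^*=0$, then $\partial f/\partial s<0$ and (7) fails. The substitution $(\mathbf y,s)=N\mathbf x$ preserves (7) and gives an instance of the stated form. Theorem 1 completes the reduction. □

Theorem 4 concerns the dual (3). The homogenized dual for the simplex in [3, Section 4.1] is a different program and is always attained.

### 4.4 Affine numerators or denominators

With binary coefficients, one quadratic function already suffices for hardness.

**Proposition 4.2.** *For rational data, attainability in (1) is $\Delta_2^p$-complete. This remains true if the denominator is affine, and also if the numerator is affine.*

*Proof.* By Theorem 2 only hardness is needed. Let $P\subset\mathbb R^{\mathcal V}_+$ consist of the vectors whose entries sum to one on each block, and let $P_1$ be its face $x_{v_k}=1$. With $A_G$ now indexed by $\mathcal V$, put

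$$r(\mathbf x,\mathbf y)=2^\nu(1+\alpha-\mathbf x^\top\mathbf y+\mathbf x^\top A_G\mathbf y)-\sum_{i=1}^\nu2^{\nu-i}x_{v_i}.$$

This function is affine in each argument. Its minima $r_0$ on $P\times P$ and $r_1$ on $P_1\times P$ are therefore attained at pairs of vertices. At such a pair the bracket is a positive integer, equal to one exactly when $\mathbf x=\mathbf y$ represents a full stable set. Hence $r_1\ge r_0>0$, and $r_1=r_0$ if and only if $\xi^*_k=1$.

The pairs $(s,s\mathbf y)$ with $s\ge0$ and $\mathbf y\in P$ form a polyhedral cone, and $s\,r(\mathbf x,\mathbf y)$ is quadratic in the variables $(\mathbf x,s,s\mathbf y)$. So

$$f=\frac{r(\mathbf x',\mathbf y')+s\,r(\mathbf x,\mathbf y)}{1+s},\qquad\mathbf x'\in P_1,\quad\mathbf x,\mathbf y,\mathbf y'\in P,\quad s\ge0,$$

defines an instance of (1) with affine denominator. For fixed $s$ its minimum is $(r_1+sr_0)/(1+s)$. Its infimum $r_0$ is attained if and only if $r_1=r_0$. Finally, $-1/f$ has an affine numerator, a positive denominator and the same minimizers. □

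## 5 Stable systems

The construction (10) separates competing solutions by exponentially small amounts. We now determine how much of the difficulty survives when the answer is insensitive to errors in the data.

Consider systems $A\mathbf x=\mathbf a$, $\mathbf x\ge\mathbf o$, represented by $Z=[-\mathbf a,A]$. Call such a system *$\delta$-stable* if all real matrices $Z'$ with $\|Z'-Z\|_2\le\delta\|Z\|_F$ represent inconsistent systems, and either all or none of these systems have an optimal correction. Let

$$\phi_\infty=\min\{\|Z\mathbf z\|^2:\|\mathbf z\|=1,\ \mathbf z\ge\mathbf o,\ z_0=0\}.$$

By (5), $\phi_\infty=\phi$ whenever no optimal correction exists.

**Lemma 7.** *If a $\delta$-stable system has an optimal correction, then $\phi_\infty-\phi>\delta^5\|Z\|_F^2/3200$.*

*Proof.* Scale so that $\|Z\|_F=1$. Put $\varepsilon=\delta/2$, $\sigma=\sqrt{\phi_\infty}$ and $\omega=\phi_\infty-\phi$. Stability gives $2\varepsilon\le\sqrt\phi\le\sigma\le1$. Suppose, for a contradiction, that $\omega\le\varepsilon^5/100$.

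Let $\mathbf z^*$ attain $\phi_\infty$, put $\mathbf u=Z\mathbf z^*/\sigma$, and define

$$Z'=Z+\varepsilon(I-\mathbf u\mathbf u^\top)Z+\varepsilon\,\mathbf u\mathbf e_0^\top .$$

Then $\|Z'-Z\|_2\le\delta$. By stability, $\|Z'\mathbf z\|$ has a minimizer $\mathbf z$ among the nonnegative unit vectors with $t=z_0>0$.

Write $Z\mathbf z=\beta\mathbf u+\mathbf y$ with $\mathbf y\perp\mathbf u$, and put $d=\|Z\mathbf z\|^2-\phi\ge0$. We have $Z'\mathbf z=(\beta+\varepsilon t)\mathbf u+(1+\varepsilon)\mathbf y$ and $\|Z'\mathbf z\|\le\|Z'\mathbf z^*\|=\sigma$. Hence

$$d+2\varepsilon t\beta+2\varepsilon\|\mathbf y\|^2\le\omega.\tag{13}$$

The matrix $D=Z^\top Z-\phi I$ is copositive. Evaluating it at $\mathbf z+\mathbf z^*$ and using $\mathbf z^\top\mathbf z^*\ge0$ gives

$$d+\omega+2\sigma\beta\ge0.\tag{14}$$

Suppose that $\beta\le0$. Then (13) and (14) give $4\varepsilon|\beta|\le2\omega+2\varepsilon|\beta|$, so $\varepsilon|\beta|\le\omega$. By (13), $2\varepsilon\|\mathbf y\|^2\le3\omega$. These bounds contradict $\beta^2+\|\mathbf y\|^2\ge\phi\ge4\varepsilon^2$.

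Thus $\beta>0$. From (13) and $\beta^2+\|\mathbf y\|^2\ge4\varepsilon^2$ we obtain in turn

$$\|\mathbf y\|\le\varepsilon^2/14,\qquad\beta\ge\varepsilon,\qquad t\le\varepsilon^3/200 .$$

Copositivity of $D$ on the cone spanned by $\mathbf e_0$ and $\mathbf z^*$ gives

$$\sigma\,\mathbf u^\top Z\mathbf e_0=\mathbf e_0^\top D\mathbf z^*\ge-\sqrt{D_{00}\,\omega}\ge-\sqrt\omega,$$

so $\mathbf u^\top Z\mathbf e_0\ge-\varepsilon/20$. Consequently

$$(Z'\mathbf e_0)^\top Z'\mathbf z=(\mathbf u^\top Z\mathbf e_0+\varepsilon)(\beta+\varepsilon t)+(1+\varepsilon)^2(Z\mathbf e_0)^\top\mathbf y\ge\Big(\frac{19}{20}-\frac9{56}\Big)\varepsilon^2>t .$$

But stationarity in the positive coordinate $z_0$ requires $(Z'\mathbf e_0)^\top Z'\mathbf z=\|Z'\mathbf z\|^2t\le t$. This is a contradiction. □

**Theorem 5.** *Given a rational system $A\mathbf x=\mathbf a$, $\mathbf x\ge\mathbf o$ and a rational $\delta>0$ for which it is $\delta$-stable, existence of an optimal correction can be decided in polynomial time with $O(\log(2/\delta))$ NP queries. If $1/\delta$ is an integer given in unary, this promise problem is $\Theta_2^p$-complete, even for the systems in Theorem 3(a).*

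*Proof.* Both $\phi$ and $\phi_\infty$ lie in $[0,\|Z\|_F^2]$. Bisection with copositivity tests for $Z^\top Z-\lambda I$ and $A^\top A-\lambda I$ locates each of them within $\delta^5\|Z\|_F^2/20000$, using $O(\log(2/\delta))$ queries. By Lemma 7 this decides the problem.

For hardness take an instance $G_1,G_2$ of COMPARE. Let $G_1'$ consist of two disjoint copies of $G_1$ and an isolated vertex $v^\circ$. Let $G_2'$ consist of two disjoint copies of $G_2$. Form $G=(\mathcal V,\mathcal E)$ by joining every vertex of $G_1'$ to every vertex of $G_2'$. Its stability number is

$$\alpha=\max\{2\alpha(G_1)+1,\ 2\alpha(G_2)\}.$$

Every maximum stable set contains $v^\circ$ if $\alpha(G_1)\ge\alpha(G_2)$, and none does otherwise.

Define $Q$ by (10), now with $\ell\equiv1$, so that $T$ is a star. Give $v^\circ$ the index $0$, and take $Z$ from Lemma 6 with $Z^\top Z=Q+\tau I$. Put $\eta=1/(4\kappa)$ and $\delta=\eta/(3\|Z\|_F^2)$. Then $1/\delta$ is a polynomially bounded integer.

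Let $\|Z'-Z\|_2\le\delta\|Z\|_F$. Then $Q'=Z'^\top Z'-\tau I$ satisfies $\|Q'-Q\|_2\le\eta$. As $Z^\top Z-I$ is psd, $Z'$ has full column rank and represents an inconsistent system.

Let $\mathbf z$ minimize $\mathbf z^\top Q'\mathbf z$ among the nonnegative unit vectors, with value $-\rho$. The test vector of Lemma 5, formed with a maximum stable set, and the identity $\|A_T\|_2=\sqrt{|\mathcal V|}$ give

$$\sqrt\alpha-\eta\le\rho\le\sqrt{|\mathcal V|}+\eta .$$

The matrix $Q'+\rho I$ is psd on the support of $\mathbf z$. For an edge $uv$ of $G$, its value at $\mathbf e_u-\mathbf e_v$ is at most $2(\rho+\eta-\kappa)<0$. So $S=\{v\in\mathcal V:z_v>0\}$ is stable, and hence $\rho\le\sqrt{|S|}+\eta$. It follows that

$$\sqrt\alpha-\sqrt{|S|}\le\frac1{2\kappa}<\sqrt\alpha-\sqrt{\alpha-1},$$

so $S$ is a maximum stable set. Thus $z_0>0$ if and only if $\alpha(G_1)\ge\alpha(G_2)$, for every such $Z'$ and every minimizer. This proves both $\delta$-stability and correctness of the reduction. □

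## 6 Conclusions

For equations in free variables, linear algebra decides whether an optimal correction exists. With sign constraints or inequalities the question becomes $\Delta_2^p$-complete, even for coefficients in $\{0,\pm1\}$. Attainability of the copositive dual (3) has the same complexity. In both cases a polynomial number of NP queries suffices, and a logarithmic number does not unless $\Theta_2^p=\Delta_2^p$.

For sign-constrained equations, inverse-polynomial stability brings the number of queries down to a logarithm. Even then, neither answer has polynomial-time checkable certificates in general unless $\mathrm{NP}=\mathrm{coNP}$. So, unless $\mathrm P=\mathrm{NP}$, every polynomial-time sufficient condition for existence, such as the sign test in [3], misses some stable systems that have an optimal correction.
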